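# A Short Proof of NTK Linearization for Regularized Semi-gradient TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper confidence bounds (UCBs) for neural value functions can be derived by replacing a wide network with its linearization. For regularized semi-gradient temporal difference (TD) learning, Wu et al. [2026] justify this step by proving that the two models stay within $\mathcal O(1/(\beta\sqrt n))$ of each other, uniformly in time and input, where $n$ is the width and $\beta$ is the regularization factor. Their proof passes through five lemmas. We prove the theorem by writing both predictions as exponentially weighted integrals of past TD errors and subtracting. The argument needs no Hessian, eigenvalue estimate, Gronwall inequality, or comparison of parameters, and it improves the bound to $\mathcal O(1/(\beta^2\sqrt n))$. It also works under a weaker regularity condition, which we show holds with high probability at no logarithmic cost.

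## 1 INTRODUCTION

Optimistic exploration in reinforcement learning requires a bound on the error of a learned value function. Such bounds are available for linear models, and neural tangent kernel (NTK) theory offers a way to carry them over to wide networks. Semi-gradient TD is not a gradient flow, however, so linearization theorems from supervised learning do not apply to it. Theorem 6.1 of Wu et al. [2026] fills this gap and underlies their UCB estimator.

Their proof differentiates the norm of the training gradient, bounds a Hessian term and an eigenvalue, and obtains exponential decay from Gronwall's inequality. Integrating this decay confines the parameters and controls the Taylor remainder. A matrix exponential estimate then compares the two parameter trajectories, and the comparison is transferred to the predictions.

These steps can be avoided. Regularization discounts an update made at time $s$ by the scalar $e^{-\beta(t-s)}$, and these weights have total mass at most $1/\beta$. This one fact confines the parameters. It also bounds the largest prediction error by a small term plus half of itself.

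Our main contribution is the resulting proof, which Section 4 gives in full. Section 2 discusses earlier work, and Section 3 fixes the setting. Nothing after Section 4 is needed for the main theorem. Section 5 treats convergence, smaller regularization factors, and random initialization. Section 6 recovers the UCB results, and Section 7 concludes.

## 2 RELATED WORK

In this section, we review existing linearization proofs and identify the ideas that we borrow.

The linearization of wide networks goes back to Jacot et al. [2018], Lee et al. [2019], and Chizat et al. [2019]. Calvo-Ordoñez et al. [2026] treat regularized regression through decay of the training gradient, which is the method that Wu et al. [2026] adapt. Plenk et al. [2026] cover more general convex losses. Agazzi and Lu [2022] study lazy on-policy TD with Lyapunov and contraction arguments that rely on the stationary distribution. For regularized TD on an arbitrary finite dataset, the proof of Wu et al. [2026] is the only one we know.

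The closest technique is that of Chen et al. [2021], who build on Domingos [2020]. They apply an integrating factor to the predictions and obtain an $\mathcal O(\ln n/(\beta\sqrt n))$ comparison with a kernel machine. Their result concerns Lipschitz supervised losses with a penalty on the last layer, and it assumes that the parameters lie in a fixed ball. Clerico and Guedj [2023] derive the infinite-width prediction dynamics under the penalty used here. Kernels that pair gradients at two different parameter values appear in Bell et al. [2023]. Variation of constants followed by absorption of a supremum is classical in ODE stability theory. Our step is to integrate in parameter space first and then apply the mean value theorem, which gives an exact finite-width identity of the same form for both models.

The supplementary material uses two further ideas. One is to control curvature by the spread of backpropagated vectors [Liu et al., 2020]. The other is to condition a Gaussian weight matrix on the forward pass, as in Arora et al. [2019].

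## 3 PRELIMINARIES

In this section, we recall the setting of Wu et al. [2026]. Unmarked norms are Euclidean norms or the corresponding operator norms.

### 3.1 NEURAL NETWORKS

Inputs lie in a subset $\mathcal X$ of the unit ball of $\mathbb R^d$. A network of depth $m\ge2$ and width $n$ computes

$$z_1=\frac{W_1x}{\sqrt d}+b_1,\qquad z_{i+1}=\frac{W_{i+1}\sigma(z_i)}{\sqrt n}+b_{i+1},\qquad f(x;\theta)=z_m\in\mathbb R,$$

where $\sigma,\sigma',\sigma''$ are bounded. The vector $\theta$ collects all weights and biases, and $\theta_0\sim\mathcal N(0,I)$. We write $J(x;\theta)$ for the parameter gradient, regarded as a row, and abbreviate $J_t(x)=J(x;\theta_t)$ and $f_0(x)=f(x;\theta_0)$. The linearized network and its kernel are

$$\bar f(x;\theta)=f_0(x)+J_0(x)(\theta-\theta_0),\qquad \Theta(x,x')=J_0(x)J_0(x')^T.$$

### 3.2 SEMI-GRADIENT TD

Fix a dataset $(X,r,X')$ of $M$ transitions and a discount factor $\gamma\in(0,1)$. Functions act on $X$ and $X'$ row by row. The TD error is $\delta(\theta)=f(X;\theta)-r-\gamma f(X';\theta)$, and $\bar\delta$ is defined likewise from $\bar f$. Both models start at $\theta_0$ and follow

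$$\dot\theta_t=-J_t(X)^T\delta_t-\beta(\theta_t-\theta_0),\qquad \dot{\bar\theta}_t=-J_0(X)^T\bar\delta_t-\beta(\bar\theta_t-\theta_0),\tag{1}$$

where $\delta_t=\delta(\theta_t)$ and $\bar\delta_t=\bar\delta(\bar\theta_t)$. The first vector field is locally Lipschitz, so its solution continues as long as it stays bounded. The second is affine, so its solution is global.

### 3.3 REGULARITY EVENT

Let $B=B(\theta_0,R)$ be a closed ball. Wu et al. [2026, Section 3.1] state their results conditionally on the following event.

**(E)** The vectors $f_0(X)$ and $f_0(X')$ have norm at most $\sqrt MK$. For every $x\in\mathcal X$, the map $f(x;\cdot)$ is $K$-Lipschitz on $B$, and $J(x;\cdot)$ is $\ell$-Lipschitz on $B$ with $\ell=K/\sqrt n$.

The main proof uses only two immediate consequences of (E). First, on $B$ the triangle inequality gives

$$\|J(x;\theta)\|\le K,\qquad \|\delta(\theta)\|_1\le D:=\|r\|_1+2MK(1+R).\tag{2}$$

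Second, changing one factor at a time shows that, with $\varepsilon=2K^2/\sqrt n$,

$$|J(x;\theta)J(x';\theta')^T-\Theta(x,x')|\le\varepsilon\rho\qquad\text{for }\theta,\theta'\in B(\theta_0,\rho),\ \rho\le R.\tag{3}$$

## 4 LINEARIZATION FOR L2-REGULARIZED SEMI-GRADIENT TD LEARNING

In this section, we prove the main theorem from Equations 1 to 3.

**Theorem 4.1.** *If $\beta>\max(KD/R,\,4MK^2)$, then $\theta_t$ exists for all $t\ge0$, and*

$$\sup_{t\ge0}\,\sup_{x\in\mathcal X}|f(x;\theta_t)-\bar f(x;\bar\theta_t)|\le\frac{2KD^2\varepsilon}{\beta^2}.$$

*Proof.* Multiplying Equation 1 by $e^{\beta t}$ and integrating gives

$$\theta_t-\theta_0=-\int_0^te^{-\beta(t-s)}J_s(X)^T\delta_s\,ds.\tag{4}$$

While the trajectory is in $B$, Equation 2 therefore gives $\|\theta_t-\theta_0\|\le\rho:=KD/\beta<R$. So the trajectory never reaches the boundary of $B$, and this bound holds for all $t$.

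Fix $x$ and $t$. By the mean value theorem, $f(x;\theta_t)=f_0(x)+J(x;\xi)(\theta_t-\theta_0)$ for some $\xi\in B(\theta_0,\rho)$. Substituting Equation 4, and doing the same for the linearized network,

$$\begin{aligned}
f(x;\theta_t)&=f_0(x)-\int_0^te^{-\beta(t-s)}\,J(x;\xi)J_s(X)^T\,\delta_s\,ds,\\
\bar f(x;\bar\theta_t)&=f_0(x)-\int_0^te^{-\beta(t-s)}\,\Theta(x,X)\,\bar\delta_s\,ds.
\end{aligned}\tag{5}$$

Apart from the common weight, the two integrands differ by

$$\big(J(x;\xi)J_s(X)^T-\Theta(x,X)\big)\delta_s+\Theta(x,X)(\delta_s-\bar\delta_s).\tag{6}$$

Let $E$ be the supremum of $|f(x;\theta_t)-\bar f(x;\bar\theta_t)|$ over $x\in\mathcal X$ and $t\le T$. It is finite, being at most $K\rho+K\max_{t\le T}\|\bar\theta_t-\theta_0\|$. In absolute value, the first term of Equation 6 is at most $\varepsilon\rho D$. The second is at most $2MK^2E$, because each entry of $\delta_s-\bar\delta_s$ is at most $(1+\gamma)E$ in absolute value. Hence

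$$E\le\frac{\varepsilon\rho D+2MK^2E}{\beta}\le\frac{KD^2\varepsilon}{\beta^2}+\frac E2.$$

Rearranging and letting $T\to\infty$ proves the claim. □

On the event (E), the bound is

$$\frac{4K^3D^2}{\beta^2\sqrt n}\le\frac{KD^2}{M}\cdot\frac1{\beta\sqrt n}.$$

This is Theorem 6.1 of Wu et al. [2026], which asserts an $\mathcal O(1/(\beta\sqrt n))$ bound on (E) for sufficiently large $\beta$ and $n$. Theorem 4.1 gains a factor of $1/\beta$ and needs no condition on $n$ beyond (E).

## 5 CONSEQUENCES AND EXTENSIONS

In this section, we recover the accompanying results of Wu et al. [2026] and then relax the hypotheses. The proofs of Theorems 5.1 and 5.2 hold for arbitrary values of $\ell$ and $\varepsilon$.

### 5.1 PARAMETERS AND CONVERGENCE

The parameter comparison, which is Lemma 6.5 in the original proof, is now a consequence. So is the limit formula of their Theorem 6.2. Let $A_\beta=\Theta(X,X)-\gamma\Theta(X',X)+\beta I$.

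**Theorem 5.1.** *Under the condition of Theorem 4.1, $\sup_t\|\theta_t-\bar\theta_t\|\le(K\ell+\varepsilon)D^2/\beta^2$. If also $\ell D\le\beta/4$, then both trajectories converge, and $f(x;\theta_\infty)$ is within $2KD^2\varepsilon/\beta^2$ of*

$$\bar f(x;\bar\theta_\infty)=f_0(x)-\Theta(x,X)A_\beta^{-1}\delta_0.\tag{7}$$

*Proof.* Subtracting the linearized version of Equation 4 from Equation 4 gives

$$\|\theta_t-\bar\theta_t\|\le(\ell\rho D+2MKE)/\beta,\tag{8}$$

and the first claim follows from Theorem 4.1.

On $B$, the map $\theta\mapsto J(X;\theta)^T\delta(\theta)$ has Lipschitz constant at most $\ell D+2MK^2\le3\beta/4$. Thus $\frac d{dt}\|\theta_{t+\tau}-\theta_t\|^2\le-\frac\beta2\|\theta_{t+\tau}-\theta_t\|^2$ for every $\tau\ge0$. It follows that $\|\theta_{t+\tau}-\theta_t\|\le Re^{-\beta t/4}$, so $\theta_t$ converges. The same argument applies to the bounded trajectory $\bar\theta_t$.

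In the limit, Equation 5 reads $\bar f(x;\bar\theta_\infty)=f_0(x)-\Theta(x,X)\bar\delta_\infty/\beta$. Taking TD errors on both sides gives $A_\beta\bar\delta_\infty/\beta=\delta_0$. The matrix $A_\beta$ is invertible because $\|A_\beta-\beta I\|\le2MK^2<\beta$. □

### 5.2 SMALLER REGULARIZATION FACTORS

The threshold in Theorem 4.1 is a worst-case one. Equation 5 also handles any $\beta$ for which the linearized flow is exponentially stable. Let $Z_\beta=J_0(X)^T(J_0(X)-\gamma J_0(X'))+\beta I$.

**Theorem 5.2.** *Let $\beta>0$. Suppose that $\kappa=\int_0^\infty\|e^{-tZ_\beta}\|\,dt$ is finite and $\kappa\|J_0(X)^T\delta_0\|\le R/2$. Put $E^*=(1+2MK^2\kappa)\varepsilon RD/\beta$. If $n$ is large enough that $\ell RD+2MKE^*<\beta R/2$, then $|f(x;\theta_t)-\bar f(x;\bar\theta_t)|\le E^*$ for all $x$ and $t$.*

*Proof.* See Appendix A. □

The proofs of Wu et al. [2026] choose $\beta$ so that $(Z_\beta+Z_\beta^T)/2\succeq\frac\beta2I$ and $\beta\ge2\|J_0(X)^T\delta_0\|/R$. The first condition gives $\kappa\le2/\beta$. Theorem 5.2 therefore covers every such $\beta$ once the arbitrary radius $R$ is doubled.

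### 5.3 RANDOM INITIALIZATION

Theorem 3.1 of Wu et al. [2026] quotes the smoothness in (E) as holding with high probability. Its source [Calvo-Ordoñez et al., 2026] has an additional factor $(\log n)^c$ in $\ell$, and some growing factor is necessary. For $m=2$ and $\sigma=\tanh$, the initial values of

$$\sqrt n\,\frac{\partial^2f}{\partial b_{1,j}^2}=W_{2,j}\,\sigma''(z_{1,j}),\qquad j=1,\dots,n,$$

are i.i.d. with unbounded support. For fixed $K$, the probability of (E) therefore tends to zero.

This does not affect the rate in Theorem 4.1, because its proof uses only Equations 2 and 3, and these hold with no logarithm.

**Theorem 5.3.** *For every $p\in(0,1)$ there is a $K$ with the following property. For every $R>0$ there is a $C$ such that, for all sufficiently large $n$, with probability at least $1-p$, Equations 2 and 3 hold with $\varepsilon=Cn^{-1/2}$, and every $J(x;\cdot)$ is $\ell$-Lipschitz on $B$ with $\ell=Cn^{-1/4}$.*

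*Proof.* See Appendix B. □

The $\mathcal O(1/(\beta^2\sqrt n))$ bound on predictions thus holds with probability at least $1-p$, without conditioning on (E).

## 6 UCB ESTIMATION

In this section, we recover Theorems 5.1 and 7.1 of Wu et al. [2026] for completeness. The algebra is a condensed form of theirs, with Markov's inequality replacing concentration for convex Lipschitz functions.

Let $\phi$ be a feature map, and let $\Phi$ and $\Phi'$ have the features of $X$ and $X'$ as rows. Put $\Psi=\Phi-\gamma\Phi'$ and $Z=\Phi^T\Psi+\beta I$, and assume $(Z+Z^T)/2\succeq\frac\beta2I$. Suppose that $r=\Psi\theta^*+\omega$, where the entries of $\omega$ are independent and each is either $\mathcal N(0,\zeta^2)$ or bounded in absolute value by $\zeta$. The TD solution is $\hat\theta=Z^{-1}\Phi^Tr$. The confidence width $u\ge0$ is given by

$$u(x)^2=\phi(x)^T\big(I-\Phi^T(\Psi\Phi^T+\beta I)^{-1}\Psi\big)\phi(x)=\beta\,\phi(x)^TZ^{-1}\phi(x),$$

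where the second equality is the Woodbury identity.

**Theorem 6.1** [Wu et al., 2026]**.** *With probability at least $1-p$, for all $x$,*

$$|\phi(x)^T(\theta^*-\hat\theta)|\le\sqrt2\Big(\|\theta^*\|+\frac{2\zeta\|\Phi\|}{\beta}\big(\sqrt M+\sqrt{\ln(1/p)}\big)\Big)u(x).$$

*Proof.* Let $y=Z^{-T}\phi(x)$. The error equals $y^T(\beta\theta^*-\Phi^T\omega)$, and $\frac\beta2\|y\|^2\le y^TZ^Ty=u(x)^2/\beta$. Since $\mathbb E\exp(\|\omega\|^2/4\zeta^2)\le2^{M/2}$, Markov's inequality gives $\|\omega\|\le2\zeta(\sqrt M+\sqrt{\ln(1/p)})$ with probability at least $1-p$. The Cauchy-Schwarz inequality finishes the proof. □

For the estimator, the NTK regime means that $\Theta$ is the deterministic limiting kernel, $\phi$ is its feature map, and the trained network is given by Equation 7. Draw $\tilde f\sim\mathcal{GP}(0,\Theta)$ and train on the rewards $(\tilde f+f_0)(X)-\gamma(\tilde f+f_0)(X')$. Let $\psi$ be the resulting change in predictions, and set $U^2=\max\big(0,(\tilde f-\psi/2)^2-\psi^2/4\big)$.

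**Theorem 6.2** [Wu et al., 2026]**.** *In the NTK regime, $\mathbb E[U^2(x)]\ge u(x)^2$ for all $x$.*

*Proof.* Equation 7 gives $\psi(x)=\Theta(x,X)A_\beta^{-1}(\tilde f(X)-\gamma\tilde f(X'))$. Since $U^2\ge\tilde f^2-\tilde f\psi$,

$$\mathbb E[U^2(x)]\ge\Theta(x,x)-\Theta(x,X)A_\beta^{-1}\big(\Theta(X,x)-\gamma\Theta(X',x)\big)=u(x)^2.\qquad\square$$

## 7 CONCLUSION

Linearization of regularized semi-gradient TD follows from a scalar integrating factor, the mean value theorem, and one subtraction. Convergence of training and closeness of the parameters are not needed and can be derived afterward.

Some limitations of the original setting remain. Time is continuous, the activation is smooth, and the constants grow with the size of the dataset. It would be useful to find conditions on the data under which both the threshold for $\beta$ and the required width grow slowly with $M$.

# Supplementary Material

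## A PROOF OF THEOREM 5.2

Consider an interval $[0,T]$ on which $\theta_t\in B$. By Equations 5 and 6,

$$\bar f(x;\bar\theta_t)-f(x;\theta_t)=\eta_t(x)+J_0(x)w_t,\qquad w_t=\int_0^te^{-\beta(t-s)}J_0(X)^T(\delta_s-\bar\delta_s)\,ds,$$

where $|\eta_t(x)|\le\varepsilon RD/\beta$. Differentiating $w_t$ and using the first identity at $X$ and $X'$ gives

$$\dot w_t=-Z_\beta w_t-J_0(X)^T\big(\eta_t(X)-\gamma\eta_t(X')\big),\qquad w_0=0.$$

Variation of constants yields $\|w_t\|\le2MK\kappa\,\varepsilon RD/\beta$. So the prediction error is at most $E^*$ on $[0,T]$.

Equation 8, with $R$ and $E^*$ in place of $\rho$ and $E$, now gives $\|\theta_t-\bar\theta_t\|<R/2$. Moreover, $\bar\theta_t-\theta_0=-\int_0^te^{-sZ_\beta}J_0(X)^T\delta_0\,ds$ has norm at most $R/2$. Hence $\theta_t$ never reaches the boundary of $B$, and $T$ is arbitrary. □

## B PROOF OF THEOREM 5.3

We use two standard Gaussian inequalities [Wainwright, 2019, Chapters 2 and 6]. An $a\times b$ standard Gaussian matrix satisfies $\mathbb P(\|W\|>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$. An $s$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(2s^2)}$.

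Let $y$ be a centered Gaussian vector of dimension at most $n$ with covariance $\preceq s^2I$. Jensen's inequality gives $\mathbb E\|y\|_4\le s(3n)^{1/4}$. Since $\|\cdot\|_4\le\|\cdot\|$, the second inequality above gives

$$\mathbb P\big(\|y\|_4>3sn^{1/4}\big)\le e^{-\sqrt n/2}.\tag{9}$$

Below, $C$ denotes constants independent of $n$ and of the inputs. They depend on $R$ only from Appendix B.3 onward. We take $\mathcal X$ to be the whole unit ball and assume $n\ge\max(d,R^2)$.

### B.1 NORM BOUNDS

Put $a_0=x/\sqrt d$ and $a_i=\sigma(z_i)/\sqrt n$, so that $z_i=W_ia_{i-1}+b_i$ and $\|a_i\|\le C$. With $\odot$ denoting the entrywise product, backpropagation reads

$$g_m=1,\qquad q_i=W_{i+1}^Tg_{i+1}/\sqrt n,\qquad g_i=\sigma'(z_i)\odot q_i.\tag{10}$$

The blocks of $J$ are $g_ia_{i-1}^T$ and $g_i$. For a parameter direction $v$ with blocks $(V_i,c_i)$, the derivative $y_i=(\partial z_i/\partial\theta)v$ satisfies

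$$y_1=V_1a_0+c_1,\qquad y_{i+1}=\frac{W_{i+1}}{\sqrt n}\big(\sigma'(z_i)\odot y_i\big)+V_{i+1}a_i+c_{i+1}.\tag{11}$$

Let $\Omega$ be the event that $\|W_i\|\le3\sqrt n$ for all $i$ at initialization. It has probability at least $1-me^{-n/2}$. On $\Omega$ we have $\|W_i\|\le4\sqrt n$ throughout $B$, so the recursions give $\|q_i\|,\|g_i\|,\|\partial z_i/\partial\theta\|\le C$ there. In particular, $\|J\|\le C$.

Conditioning on the hidden layers gives $\mathbb E f_0(x)^2\le1+\sup\sigma^2$. By Markov's inequality, for a large enough $K$ both $f_0(X)$ and $f_0(X')$ have norm at most $\sqrt MK$ with probability at least $1-p/2$. Together with $\Omega$, this gives Equation 2.

### B.2 FOURTH-NORM BOUNDS AT INITIALIZATION

All quantities in this subsection are evaluated at $\theta_0$.

**Lemma B.1** (Spread of Backpropagated Vectors)**.** *Fix an input and an index $i<m$. Let $Q$ be a matrix with $n$ columns and at most $n$ rows that depends only on the first $i$ layers. Then*

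$$\mathbb P\big(\Omega\cap\{\|Qq_i\|_4>C\|Q\|n^{-1/4}\}\big)\le(m-i)e^{-\sqrt n/2}.$$

*Proof.* We use downward induction. For $i=m-1$, the vector $q_i=W_m^T/\sqrt n$ is independent of $Q$, so Equation 9 applies.

For $i<m-1$, condition on the first $i$ layers and write $W=W_{i+1}$. Let $\nu$ be a unit vector whose span contains $a_i$, and put $P=I-\nu\nu^T$. Then

$$Qq_i=\frac{Q(WP)^Tg_{i+1}}{\sqrt n}+(Q\nu)(Q'q_{i+1}),\qquad Q'=\frac{(\sigma'(z_{i+1})\odot W\nu)^T}{\sqrt n}.$$

The vector $g_{i+1}$ is determined by $W\nu$, $b_{i+1}$, and the later layers, which are jointly independent of $WP$. Given these, the first term is centered Gaussian with covariance $\|g_{i+1}\|^2QPQ^T/n$. By Equation 9, its fourth norm is at most $3\|g_{i+1}\|\|Q\|n^{-1/4}$, except with probability $e^{-\sqrt n/2}$.

The row $Q'$ depends only on the first $i+1$ layers, so the induction hypothesis applies to the scalar $Q'q_{i+1}$. Finally, $\|Q\nu\|_4\le\|Q\|$, and on $\Omega$ we have $\|g_{i+1}\|,\|Q'\|\le C$. Adding the two bounds completes the induction. □

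From now on, $y_i$ is evaluated at input $x$ in the direction $v=J_0(x')^T$. By the chain rule,

$$y_i=Qq_i(x'),\qquad Q=\frac{\partial z_i(x)}{\partial\theta}\Big(\frac{\partial z_i(x')}{\partial\theta}\Big)^T\operatorname{diag}\sigma'(z_i(x')).$$

This $Q$ depends only on the first $i$ layers and has norm at most $C$ on $\Omega$. Apply Lemma B.1 with this $Q$ and with $Q=I$, for all $x,x'$ in a $1/n$-net of the unit ball with at most $(3n)^d$ points. By a union bound, with probability $1-o(1)$, the event $\Omega$ holds and on the net

$$\|q_i(\theta_0)\|_4\le Cn^{-1/4},\qquad\|y_i(\theta_0)\|_4\le Cn^{-1/4}\qquad(i<m).\tag{12}$$

By Equations 10 and 11, $q_i$ and $y_i$ are sums of boundedly many products. The factors are $W_j/\sqrt n$, its transpose, $\operatorname{diag}\sigma'(z_j)$ at $x$ or $x'$, and $1+a_j(x)^Ta_j(x')$. On $\Omega$, each factor is bounded and $C\sqrt n$-Lipschitz in $(x,x')$. Moving to the nearest net points thus changes $q_i$ and $y_i$ by at most $C/\sqrt n$, so Equation 12 holds for all inputs. The rest of the proof is deterministic.

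### B.3 VARIATION OF THE GRADIENT

For $\theta,\theta'\in B$, put $\rho=\|\theta-\theta'\|$, and let $\Delta$ denote the value at $\theta$ minus the value at $\theta'$. We have $\|\Delta W_i\|\le\rho$, and Appendix B.1 gives $\|\Delta z_i\|\le C\rho$ and $\|\Delta a_i\|\le C\rho/\sqrt n$. By Equation 10,

$$\|\Delta q_i\|\le C\|\Delta g_{i+1}\|+C\rho/\sqrt n,\qquad\|\Delta g_i\|\le C\|\Delta q_i\|+C\rho\|q_i(\theta')\|_\infty.$$

First take $\theta'=\theta_0$. Starting from $\Delta g_m=0$ and using Equation 12 with $\|\cdot\|_\infty\le\|\cdot\|_4$, we get $\|\Delta q_i\|\le C\rho n^{-1/4}$. Hence $\|q_i(\theta)\|_4\le Cn^{-1/4}$ throughout $B$. The same recursion then applies to any $\theta'\in B$ and yields

$$\|\Delta J\|\le C\rho n^{-1/4}.\tag{13}$$

### B.4 VARIATION OF THE KERNEL

Take $\theta'=\theta_0$ again, and evaluate unmarked quantities at $\theta$. Since $\|v\|\le C$, Equation 11 gives

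$$\Delta y_{i+1}=\frac{W_{i+1}}{\sqrt n}\Big(\sigma'(z_i)\odot\Delta y_i+\Delta\sigma'(z_i)\odot y_i(\theta_0)\Big)+\mathcal O(\rho/\sqrt n).$$

The remainder consists of the terms containing $\Delta W_{i+1}$ and $\Delta a_i$. Taking the inner product with $g_{i+1}$,

$$g_{i+1}^T\Delta y_{i+1}=g_i^T\Delta y_i+q_i^T\big(\Delta\sigma'(z_i)\odot y_i(\theta_0)\big)+\mathcal O(\rho/\sqrt n).$$

By Hölder's inequality, the middle term has absolute value at most $\|q_i\|_4\,\|\Delta\sigma'(z_i)\|\,\|y_i(\theta_0)\|_4\le C\rho/\sqrt n$. Since $\Delta y_1=0$ and $g_m=1$, summing over $i$ gives

$$|\Delta y_m|=|(J(x;\theta)-J_0(x))J_0(x')^T|\le C\rho/\sqrt n.\tag{14}$$

Finally, let $\theta,\theta'\in B(\theta_0,\rho)$ with $\rho\le R$. Put $G=J(x;\theta)-J_0(x)$ and $G'=J(x';\theta')-J_0(x')$. Then

$$J(x;\theta)J(x';\theta')^T-\Theta(x,x')=GJ_0(x')^T+J_0(x)G'^T+GG'^T.$$

Equation 14 bounds the first two terms by $C\rho/\sqrt n$, and Equation 13 bounds the third by $CR\rho/\sqrt n$. This proves Equation 3 with $\varepsilon=C/\sqrt n$. The total failure probability is at most $p/2+o(1)$, which is below $p$ for large $n$. □
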